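\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\jj}{\mathrm j}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{High-Gain Thresholds of a Proportional-Integral Optimal Output Consensus Controller Over Weight-Unbalanced Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much coupling gain is needed by the proportional-integral controller of Zhang, Liu, Ji and Wang for optimal output consensus of heterogeneous linear agents. The strongly connected digraph, the integral gain and the strong convexity constants are fixed, while the Lipschitz scale $M$ of the gradients grows. For outputs of dimension at least three, the threshold above which every coupling gain works for all admissible costs is shown to be $(\max\{\kappa,0\}+o(1))M$, with an explicit constant $\kappa$ for each digraph. This constant is positive exactly when the integral gain exceeds $m\cot^2(\theta/2)$, where $m$ is the sum of the strong convexity constants and $\theta$ is the angle of the numerical range of the balanced Laplacian. For scalar outputs, the threshold is bounded independently of $M$ for every integral gain. In dimension two or more, this happens if and only if the digraph is detailed balanced. The upper bounds give global exponential convergence for nonquadratic costs, and the lower bounds use quadratic costs. Two examples evaluate the thresholds.
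\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} the optimal output consensus (OOC) problem, a group of dynamical agents must drive their outputs to the minimizer of a sum of private cost functions. Many continuous-time solutions combine a local gradient with proportional-integral (PI) feedback of the relative outputs. On a directed network, their convergence theorems typically ask for a sufficiently large coupling gain. Since this gain also multiplies measurement noise and actuator effort, it matters how much of it is really needed.

The basic algorithm is due to Kia, Cort\'es and Mart\'inez \cite{kia}. They prove convergence for all gains on undirected graphs. On weight-balanced digraphs they require a coupling gain proportional to the Lipschitz constant $M$ of the gradients, and they report that this condition is conservative in simulations. Unbalanced digraphs are treated in \cite{zhu} by estimating the left eigenvector of the Laplacian. Zhang, Liu, Ji and Wang \cite{source} combine that estimator with the matrix equations of \cite{liwu} and obtain exponential OOC for heterogeneous linear agents. Their sufficient conditions make both the coupling gain $\gamma_1$ and the integral gain $\gamma_2$ grow at least as $M^2$.

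Several works avoid large fixed gains. The authors of \cite{ifp} give a low-gain condition on balanced digraphs, show numerically that arbitrary gains can fail, and remove the restriction by derivative feedback. Adaptive gains are used in \cite{adaptive}. Exact worst-case rates have recently been obtained for discrete-time gradient tracking \cite{tian}. For the PI controller, however, we know of no published result that identifies the high-gain threshold of a given digraph, or shows that it depends on the output dimension $q$.

We study this threshold for the unmodified controller of \cite{source}, as $M\to\infty$ with the digraph, $\gamma_2$ and the strong convexity constants fixed. The contributions are the following.

1) For every strongly connected digraph and every $q\ge3$, the threshold is $(\max\{\kappa,0\}+o(1))M$, with $\kappa$ given by (\ref{kappa}). The upper bound covers all smooth strongly convex costs. It is matched by ridge regression costs with three features and one sample per agent. The threshold is bounded when $\gamma_2<m\cot^2(\theta/2)$ and grows linearly when $\gamma_2>m\cot^2(\theta/2)$. Here $m$ is the total strong convexity constant, and the angle $\theta$ can be positive even if the Laplacian has a real spectrum.

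2) For $q=1$, we give an explicit gain that works for all $M$, on every strongly connected digraph and for every $\gamma_2$. For $q=2$, linear growth already occurs on every such digraph that is not detailed balanced, once $\gamma_2/m$ is large. Scalar examples, such as those in \cite{source}, therefore cannot reveal the obstruction.

Section \ref{sec:pre} collects the tools, and Section \ref{sec:prob} defines the threshold. The theorems are in Section \ref{sec:main}, the examples in Section \ref{sec:ex}, and open questions in Section \ref{sec:con}.

\textit{Notations}: $\one$ is the all-ones vector, $\jj$ is the imaginary unit, and $\zeta\T$ and $\zeta^*$ are the transpose and the conjugate transpose. An $N\times N$ matrix acts on a stack of $N$ vectors through its Kronecker product with an identity matrix. The Euclidean norm is $\|\cdot\|$, the maximum norm is $|\cdot|_\infty$, and $\|y\|_\Theta^2=y\T\Theta y$. In estimates along trajectories, $\lesssim$ and $O(\cdot)$ hide constants that may depend on the graph, costs and gains, but not on time or the initial state.

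\section{Preliminaries}\label{sec:pre}

\subsection{Graph Theory}
Consider a strongly connected digraph on $N\ge2$ nodes, where $a_{ik}>0$ if agent $i$ receives from agent $k$. Its Laplacian is defined by $(\cL y)_i=\sum_ka_{ik}(y_i-y_k)$. The following facts are standard; see \cite{bullo} and \cite[Lemma 1]{source}. Zero is a simple eigenvalue of $\cL$, and the other eigenvalues have positive real parts. There is a positive vector $r$ with $r\T\cL=0$ and $r\T\one=1$. The $i$th diagonal entry of $\exp(-\cL t)$ lies in $(0,1]$ and tends exponentially to $r_i$. Put
\[
R=\diag(r_i),\qquad W=R\cL,\qquad S=\tfrac12(W+W\T),\qquad J=\tfrac12(W-W\T).
\]
Then $W\one=W\T\one=0$, and $S$ is positive semidefinite with kernel spanned by $\one$. Its least positive eigenvalue is denoted by $\lambda_2$.

Let $\mathcal Z$ be the set of nonzero $\zeta\in\mathbb C^N$ with $\one\T\zeta=0$, and define
\[
\theta=\max_{\zeta\in\mathcal Z}|\arg(\zeta^*W\zeta)|\in[0,\pi/2).
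\]
This angle is used for synchronization problems in \cite{phase}. It vanishes if and only if $W=W\T$, that is, $r_ia_{ik}=r_ka_{ki}$ for all $i,k$. Such a digraph is called \emph{detailed balanced}, and we then read $\cot^2(\theta/2)$ as $+\infty$.

\subsection{Convex Analysis}
Let $g$ be strongly convex with an $M$-Lipschitz gradient, $g(0)=0$ and $\nabla g(0)=0$. Its convex conjugate $g^*$ is continuously differentiable, $\nabla g^*=(\nabla g)^{-1}$, and $0\le g^*(\chi)\lesssim\|\chi\|^2$. Moreover \cite{bc},
\begin{equation}\label{coco}
(y-y')\T\big(\nabla g(y)-\nabla g(y')\big)\ge\|\nabla g(y)-\nabla g(y')\|^2/M .
\end{equation}

\subsection{Quadratic Forms}
The first lemma is the strict Kalman--Yakubovich--Popov lemma \cite{rantzer}, applied to $\dot\xi=-\xi+u$ with $\eta=u-\xi$. The second is Finsler's lemma, which follows from compactness of the unit sphere.

\begin{lemma}\label{kyp}
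Let $F(\eta,\xi)$ be a real quadratic form on $\R^n\times\R^n$, extended to complex vectors as a Hermitian form. Suppose that $F(\zeta,0)>0$ and $F(\jj\omega\zeta,\zeta)>0$ for all $\omega\in\R$ and all complex $\zeta\ne0$. Then $F(\eta,\xi)-2\eta\T Q\xi$ is positive definite for some real symmetric $Q$.
\end{lemma}

\begin{lemma}\label{finsler}
If the form $F_1$ is positive semidefinite and the form $F_0$ is positive definite on the kernel of $F_1$, then $F_0+\gamma F_1$ is positive definite for all large $\gamma$.
\end{lemma}

\subsection{Perturbed System Theory}
\begin{lemma}\label{perron}
Let $A(t)$ be continuous on $[0,\infty)$ and converge to a matrix with an eigenvalue of negative real part. Then $\dot e=A(t)e$ has a nonzero solution that decays exponentially.
\end{lemma}
\begin{proof}
For small $\delta>0$, the matrix $A(\infty)+\delta I$ is hyperbolic and has a stable eigenvalue. By roughness of exponential dichotomies \cite[Lecture 4]{coppel}, the system with matrix $A(t)+\delta I$ has a nonzero bounded solution on some half-line. Extend it back to $t=0$ and multiply it by $\exp(-\delta t)$.
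\end{proof}

\section{Problem Formulation}\label{sec:prob}

The agents are $\dot x_i=A_ix_i+B_iu_i$, $y_i=C_ix_i\in\R^q$, for $i=1,\dots,N$. Agent $i$ holds a cost $f_i:\R^q\to\R$, and $y^\star$ minimizes $\sum_if_i$. Fix positive numbers $m_i$ and $\ell_i$, and put $m=\sum_im_i$. The choice $\ell_i=1$ corresponds to a common Lipschitz bound.

\begin{assumption}\label{a1}
Each $f_i$ is $m_i$-strongly convex and has an $M\ell_i$-Lipschitz gradient. The set of such tuples of costs is denoted by $\mathcal F_q(M)$.
\end{assumption}

\begin{assumption}\label{a2}
The digraph is strongly connected.
\end{assumption}

\begin{assumption}\label{a3}
There are matrices $K_i,\Upsilon_i,\Phi_i,\Psi_i$ such that $A_i-B_iK_i$ is Hurwitz, $C_i\Psi_i=I$, $B_i\Phi_i=A_i\Psi_i$ and $B_i\Upsilon_i=\Psi_i$.
\end{assumption}

Assumption \ref{a3} follows from the stabilizability and rank conditions in \cite{source,liwu}. The controller of \cite{source} is
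\begin{equation}\label{ctrl}
\begin{aligned}
u_i&=-K_ix_i+\Upsilon_i\dot\rho_i-(\Phi_i-K_i\Psi_i)\rho_i,\\
\dot\rho_i&=-\nabla f_i(y_i)/z_i^i-\gamma_1(\cL y)_i-\gamma_2v_i,\\
\dot v_i&=\gamma_1(\cL y)_i,\qquad \dot z_i=-(\cL z)_i .
\end{aligned}
\end{equation}
Here $z_i^i$ is the $i$th entry of $z_i\in\R^N$, $z_i(0)$ is the $i$th unit vector, and $v_i(0)=0$. The states $x_i(0)$ and $\rho_i(0)$ are arbitrary.

Fix the digraph, the agents and $\gamma_2>0$. Call $\gamma_1$ \emph{successful} if all outputs tend to $y^\star$, for all costs in $\mathcal F_q(M)$ and all these initial states. Our objective is to find the \emph{high-gain threshold}
\[
\Gamma_q(M)=\inf\{\gamma\ge0:\ \text{every }\gamma_1>\gamma\text{ is successful}\}.
\]
This is the best constant that can appear in a theorem of the form ``the controller works whenever $\gamma_1$ is large enough.''

As in \cite{source}, the variable $\tilde x_i=x_i-\Psi_i\rho_i$ obeys $\dot{\tilde x}_i=(A_i-B_iK_i)\tilde x_i$, and $y_i=\rho_i+C_i\tilde x_i$. Let $Z(t)=\diag(z_i^i(t))$ and $C=\diag(C_i)$, and let $\nabla\tilde f(y)$ stack the local gradients. Then
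\begin{equation}\label{loop}
\dot y=-Z^{-1}\nabla\tilde f(y)-\gamma_1\cL y-\gamma_2v+C\dot{\tilde x},\qquad \dot v=\gamma_1\cL y .
\end{equation}
The matrix $Z(t)$ is the diagonal part of $\exp(-\cL t)$, so $Z^{-1}\to R^{-1}$ exponentially.

\begin{remark}
We use only two properties of $\dot{\tilde x}$: it decays exponentially, and it can be made identically zero for any prescribed $y(0)$. Both also hold for the observer-based controller of \cite{source} with a Hurwitz observer. All results below therefore apply to that controller too.
\end{remark}

\section{Main Results}\label{sec:main}

Replace $Z$ by $R$ and $\dot{\tilde x}$ by zero in (\ref{loop}), and measure $y_i$ and $v_i$ from the equilibrium values $y^\star$ and $-\nabla f_i(y^\star)/(\gamma_2r_i)$. This gives the nominal system
\begin{equation}\label{nom}
R\dot y=-h(y)-\gamma_1Wy-\gamma_2Rv,\qquad R\dot v=\gamma_1Wy,
\end{equation}
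where $h_i(y_i)=\nabla f_i(y^\star+y_i)-\nabla f_i(y^\star)$. Its state $e=(y,v)$ lies in the space $\mathcal X=\{(y,v):\sum_ir_iv_i=0\}$.

\subsection{The threshold for three or more outputs}

We need three lemmas. The first reduces convergence to an integral bound on the disagreement.

\begin{lemma}\label{reduce}
Suppose that $\int_0^\infty y\T Sy\,dt\lesssim\|e(0)\|^2$ for all solutions of (\ref{nom}) in $\mathcal X$. Then, under (\ref{ctrl}), all outputs converge exponentially to $y^\star$.
\end{lemma}
\begin{proof}
The average $\bar y=\sum_ir_iy_i$ satisfies $\dot{\bar y}=-\sum_ih_i(\bar y)+O((y\T Sy)^{1/2})$, and $\bar y\T\sum_ih_i(\bar y)\ge m\|\bar y\|^2$. Hence $\int_0^\infty\|y\|^2\lesssim\|e(0)\|^2$. Since
\[
\tfrac{d}{dt}(y+v)=-\gamma_2(y+v)+\gamma_2y-R^{-1}h(y),
\]
also $\int_0^\infty\|e\|^2\lesssim\|e(0)\|^2$. Together with $\|\dot e\|\lesssim\|e\|$, this gives $\sup_t\|e(t)\|\lesssim\|e(0)\|$. By time invariance, $T\|e(T)\|^2\lesssim\int_0^T\|e\|^2\lesssim\|e(0)\|^2$. So there is a $T$ with $\|e(T)\|\le\|e(0)\|/2$ for all solutions.

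System (\ref{loop}) differs from the globally Lipschitz system (\ref{nom}) by a term bounded by $1+\|e\|$ times an exponentially decaying function. By Gronwall's inequality, its solution satisfies
\[
\|e((k+1)T)\|\le(\tfrac12+\varepsilon_k)\|e(kT)\|+\varepsilon_k,
\]
where $\varepsilon_k\to0$ geometrically. Exponential convergence follows.
\end{proof}

The second lemma is a dissipation inequality. It is a time-domain form of the Zames--Falb inequality \cite{zf,safonov} for the multiplier $s/(s+a)$. Multipliers of this kind are a familiar tool for optimization algorithms \cite{lrp}. Put $\Theta=\diag(1/\ell_i)$.

\begin{lemma}\label{diss}
Let $a>0$, $0\le\mu_i<m_i$, $D=\diag(\mu_i)$ and $\Delta=D-aR$. Along a solution of (\ref{nom}), define
\[
\dot\xi=\eta:=y-a\xi,\qquad \xi(0)=0,\qquad \psi=\eta+\gamma_2\xi .
\]
There is a function $G(t)\ge0$ with $G(0)\lesssim\|e(0)\|^2$ such that
\begin{equation}\label{dissineq}
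\tfrac{d}{dt}\big(G+\tfrac12y\T Ry\big)\le-y\T\Delta\eta-\gamma_1y\T W\psi-\tfrac1M\|R\dot\eta+D\eta+\gamma_1W\psi\|_\Theta^2 .
\end{equation}
\end{lemma}
\begin{proof}
Define $g_i$ by $g_i(0)=0$ and $\nabla g_i(y_i)=h_i(y_i)-\mu_iy_i$. It is strongly convex, and its gradient is $M\ell_i$-Lipschitz. Put
\[
\chi=-Ry-\Delta\xi+\tfrac1a\big(\gamma_1(\gamma_2-a)W\xi-\gamma_2Rv\big),\qquad G=\tfrac1a\textstyle\sum_ig_i^*(a\chi_i).
\]
From (\ref{nom}) and $y=\eta+a\xi$ we obtain
\[
\dot\chi=-R\dot y-\Delta\eta-\gamma_1W\psi=-(R\dot\eta+D\eta+\gamma_1W\psi),\qquad \dot\chi+a\chi=h(y)-Dy .
\]
Thus $\dot\chi_i=\nabla g_i(y_i)-\nabla g_i(y_i')$ with $y_i'=\nabla g_i^*(a\chi_i)$. By (\ref{coco}), $\dot G=\sum_i(y_i')\T\dot\chi_i\le y\T\dot\chi-\|\dot\chi\|_\Theta^2/M$, which is (\ref{dissineq}).
\end{proof}

The third lemma produces diverging instances. Each agent has one stiff direction, and these directions differ by angles of order $\gamma_1^{-1/2}$. A common motion of the agents then forces a disagreement of that order. The coupling feeds it back into the common motion with a strength that does not vanish as $\gamma_1\to\infty$. Write $\Lambda(s)=1+\gamma_2/s$.

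\begin{lemma}\label{unstable}
Let $1\le k<q$, let $X\in\R^{N\times k}$ have rows $X_i$, and let $\cC=\diag(c_i)$ with $c_i>0$. Suppose that, for some $s=s_0$ with $\re s_0>0$, the equations
\begin{equation}\label{limit}
\zeta+\Lambda\cC W\zeta=X\alpha,\qquad (s+m)\alpha+\Lambda X\T W\zeta=0
\end{equation}
have a nonzero solution $(\alpha,\zeta)\in\mathbb C^k\times\mathbb C^N$. For $y\in\R^q$, let $y'$ be its first $k$ coordinates and $y''$ the next one. Then, for every sufficiently large $\gamma_1$, the costs
\begin{equation}\label{costs}
f_i(y)=\frac{m_i}2\|y\|^2+\frac1{2c_i}\big(\sqrt{\gamma_1}\,y''-X_iy'\big)^2
\end{equation}
make the output under (\ref{ctrl}) unbounded for some $x(0)$ and $\rho(0)$. Their gradients have Lipschitz constants $m_i+(\gamma_1+\|X_i\|^2)/c_i$.
\end{lemma}
\begin{proof}
The Lipschitz constants are read off from (\ref{costs}). The remaining coordinates decouple, so assume $q=k+1$. Let $H$ be the block diagonal matrix of the Hessians.

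Step 1: The nominal system is unstable. A number $s$ with $\re s>0$ is an eigenvalue of (\ref{nom}) on $\mathcal X$ if $(sR+H+\gamma_1\Lambda W)y=0$ for some $y\ne0$, as one sees by taking $v=\gamma_1\cL y/s$. Put $\varepsilon=1/\gamma_1$, $y''=\sqrt\varepsilon\,\zeta$, $E_s=\diag(r_is+m_i)$, $\mathbf X=\diag(X_i)$ and $\Pi=\one\one\T/N$. Multiply the $y'$ equations by $\Pi+\varepsilon(I-\Pi)$ and the $y''$ equations by $\sqrt\varepsilon$. This gives the equivalent system
\begin{align*}
\Lambda Wy'+\big(\Pi+\varepsilon(I-\Pi)\big)\big(E_sy'-\mathbf X\T\cC^{-1}(\zeta-\mathbf Xy')\big)&=0,\\
(\varepsilon E_s+\Lambda W)\zeta+\cC^{-1}(\zeta-\mathbf Xy')&=0 .
\end{align*}
Its determinant is polynomial in $\varepsilon$ and analytic in $s$ on $\re s>0$. At $\varepsilon=0$, applying $I-\Pi$ to the first equation gives $y'=\one\otimes\alpha$, and the system becomes (\ref{limit}). So the determinant at $\varepsilon=0$ vanishes at $s_0$. It does not vanish for large real $s$, because $I+\Lambda\cC W$ then has a bounded inverse. By Hurwitz's theorem, the determinant has a zero with $\re s>0$ for all small $\varepsilon>0$.

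Step 2: The prescribed initialization can excite this instability. Take $\tilde x(0)=0$, so that (\ref{loop}) is a homogeneous linear system on $\mathcal X$. With $\cL^\dagger=R^{-1}W\T$, its adjoint for the $R$-weighted inner product is
\[
\dot{\hat y}=(Z^{-1}H+\gamma_1\cL^\dagger)\hat y-\gamma_1\cL^\dagger\hat v,\qquad \dot{\hat v}=\gamma_2(I-\one r\T)\hat y .
\]
By Step 1 and Lemma \ref{perron}, it has a nonzero solution $\hat e=(\hat y,\hat v)$ in $\mathcal X$ that decays exponentially. If $\hat y(0)\ne0$, choose $y(0)=\hat y(0)$ and $v(0)=0$. Then $\hat y\T Ry+\hat v\T Rv$ is a positive constant, so $(y,v)$ grows exponentially. A bounded $y$ would allow only linear growth of $v$. Hence $y$ is unbounded.

It remains to exclude that $\hat y(0)=0$ along a sequence $\gamma_1\to\infty$. Fix $\delta>0$ smaller than every $1/c_i$ and than the real part of every nonzero eigenvalue of $\cL$. Use the time $\tau=\gamma_1t$, let $\tau_*$ maximize $\exp(-\delta\tau)\|\hat e(\tau)\|$ over $\tau\ge0$, and put $\tau_1=\min\{\tau_*,1\}$. Shift $\tau_*$ to the origin and normalize, so that
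\begin{equation}\label{weight}
\|\hat e(0)\|=1,\qquad \|\hat e(\tau)\|\le\exp(\delta\tau)\quad\text{for }\tau\ge-\tau_1 .
\end{equation}
The matrix $Z$ changes by $o(1)$ on bounded $\tau$-intervals. Along a subsequence, $\tau_1$ converges, $Z$ at the new origin converges to a diagonal matrix $Z_0$ with entries in $(0,1]$, and $\hat e$ converges locally uniformly to a solution of
\[
d\hat y/d\tau=\mathcal A\hat y-\cL^\dagger\hat v,\qquad d\hat v/d\tau=0
\]
that still satisfies (\ref{weight}). Here $\mathcal A$ equals $\cL^\dagger$ on the $y'$ coordinates and $Z_0^{-1}\cC^{-1}+\cL^\dagger$ on the $y''$ coordinates.

The matrix $\cL^\dagger$ is similar to $\cL\T$, and the symmetric part of $R\cL^\dagger$ is $S\succeq0$. So the second block of $\mathcal A$ is invertible, and on the range of $\mathcal A$ all eigenvalues of $\mathcal A$ have real part greater than $\delta$. The derivative $d\hat y/d\tau$ lies in this range, solves the homogeneous equation with matrix $\mathcal A$, and is $O(\exp(\delta\tau))$. It is therefore zero, and the limit solution is a constant of norm one. By (\ref{weight}), $\tau_1\to0$. Hence $\tau_*\to0$, and the constant has $\hat y=0$. Then $\cL^\dagger\hat v=0$ and $\sum_ir_i\hat v_i=0$ give $\hat v=0$, a contradiction.
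\end{proof}

Put $P=W\T\Theta W$. For $\zeta\in\mathcal Z$ write $w=\zeta^*W\zeta$ and $p=\zeta^*P\zeta$, so that $\re w>0$ and $p>0$. Define
\begin{equation}\label{kappa}
\kappa=\max_{\zeta\in\mathcal Z}\frac{(\gamma_2-m)\,|\zeta^*W\zeta|-(\gamma_2+m)\,\zeta^*S\zeta}{2\gamma_2\,\zeta^*P\zeta}.
\end{equation}
The numerator equals $|w|\big(\gamma_2-m-(\gamma_2+m)\cos\arg w\big)$. Hence $\kappa$ has the sign of $\gamma_2-m\cot^2(\theta/2)$.

\begin{theorem}\label{thm1}
Let Assumptions \ref{a1}--\ref{a3} hold, and fix $\gamma_2>0$.
\begin{enumerate}
\item[(i)] If $c\ge0$ and $c>\kappa$, there is a $\gamma_0$, independent of $M$ and $q$, with the following property. Whenever $\gamma_1\ge\max\{\gamma_0,cM\}$, the outputs under (\ref{ctrl}) converge exponentially to $y^\star$, for all costs in $\mathcal F_q(M)$ and all $x(0),\rho(0)$.
\item[(ii)] If $q\ge3$ and $0<c<\kappa$, there is a $\gamma_0$, independent of $M$, with the following property. Whenever $\gamma_0\le\gamma_1\le cM$, the output under (\ref{ctrl}) is unbounded for some quadratic costs in $\mathcal F_q(M)$ and some $x(0),\rho(0)$.
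\end{enumerate}
Consequently,
\[
\lim_{M\to\infty}\Gamma_q(M)/M=\max\{\kappa,0\}\qquad\text{for every }q\ge3 .
\]
If $\gamma_2<m\cot^2(\theta/2)$, then $\Gamma_q(M)$ is bounded uniformly in $M$ and $q\ge1$.
\end{theorem}

\begin{remark}\label{eighth}
Let $\ell_i=1$. Since $|w|^2\le\|\zeta\|^2p\le p\re w/\lambda_2$, a positive quotient in (\ref{kappa}) is at most $(t-t^2)/(2\lambda_2)$, where $t=\re w/|w|$. Therefore
\[
\limsup_{M\to\infty}\Gamma_q(M)/M\le1/(8\lambda_2),
\]
and Example 1 shows that $1/8$ cannot be lowered. In the same normalization, \cite[Theorem 1]{kia} requires $\gamma_1\lambda_2>(16/9+o(1))M$ on balanced digraphs. The conditions in \cite{source} imply $\gamma_2>5M^2/(8m_{\min}r_{\min})$ and $\gamma_1\lambda_2>25M^2/(32m_{\min}r_{\min}^2)$, where $m_{\min}=\min_im_i$ and $r_{\min}=\min_ir_i$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm1}]
The last two assertions follow from (i) and (ii), with $c=0$ for the final one. Steps 1 and 2 prove (i), and Steps 3 and 4 prove (ii). Both parts use the function $\phi_a(\omega)=(a-\jj\omega)/(\gamma_2-\jj\omega)$. As $\omega$ ranges over $\R\cup\{\infty\}$, it traces the circle whose diameter joins $a/\gamma_2$ and $1$. Thus
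\begin{equation}\label{circle}
\min_\omega\re\big(\phi_a(\omega)w\big)=\frac{(\gamma_2+a)\re w-|\gamma_2-a|\,|w|}{2\gamma_2}.
\end{equation}

Step 1: A positive definite form is constructed. There is an $a\in(0,m)$ such that
\begin{equation}\label{fdi}
\re\big(\phi_a(\omega)w\big)+cp>0\qquad\text{for all }\zeta\in\mathcal Z,\ \omega\in\R\cup\{\infty\}.
\end{equation}
If $\gamma_2<m$, take $a=\gamma_2$. Otherwise (\ref{circle}) and $c>\kappa$ give (\ref{fdi}) at $a=m$, and compactness extends it to slightly smaller $a$. Choose $\mu_i\in(0,m_i)$ with $\sum_i\mu_i>a$. In Lemma \ref{diss} we then have $\one\T\Delta\one>0$.

With $\psi=\eta+\gamma_2\xi$, consider
\[
F(\eta,\xi)=(\eta+a\xi)\T W\psi+c\,\psi\T P\psi .
\]
This form depends only on the projections $\eta_\perp,\xi_\perp$ onto $\one^\perp$. The value $F(\jj\omega\zeta,\zeta)$ is $\omega^2+\gamma_2^2$ times the left side of (\ref{fdi}), and $F(\zeta,0)=\re w+cp>0$. Lemma \ref{kyp} gives a symmetric $Q$ on $\one^\perp$ such that $\tilde F=F-2\eta\T Q\xi$ is positive definite on $\one^\perp\times\one^\perp$. Taking $\eta=-\gamma_2\xi$, where $F=0$, shows that $Q$ is positive definite.

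Completing the square in $\eta$ gives a linear map $\Omega$ of $\one^\perp$ such that
\[
\tilde F(\eta,\xi)=(\eta-\Omega\xi)\T(S+cP)(\eta-\Omega\xi)+\tilde F(\Omega\xi,\xi).
\]
Hence the smaller form
\[
F_1(\eta,\xi)=\tilde F(\eta,\xi)-c\,(\eta-\Omega\xi)\T P(\eta-\Omega\xi)
\]
is still positive definite on $\one^\perp\times\one^\perp$. Extend $Q$ and $\Omega$ by $Q\one=\Omega\one=0$.

Step 2: A Lyapunov function is obtained. Put $\psi_0=(\Omega+\gamma_2I)\xi$ and $E=2c\Theta W(\Omega+\gamma_2I)$. Then $\psi-\psi_0=\eta-\Omega\xi$ and $E\one=0$. Use $1/M\ge c/\gamma_1$ and the inequality $\|b\|_\Theta^2\ge2b_0\T\Theta b-\|b_0\|_\Theta^2$ with $b_0=\gamma_1W\psi_0$. This gives
\[
\tfrac1M\|R\dot\eta+D\eta+\gamma_1W\psi\|_\Theta^2\ge\gamma_1c\big(\psi\T P\psi-(\eta-\Omega\xi)\T P(\eta-\Omega\xi)\big)+(E\xi)\T(R\dot\eta+D\eta).
\]
Define
\[
V=G+\tfrac12y\T Ry+\tfrac a2\xi\T\Delta\xi+\gamma_1\xi\T Q\xi+(E\xi)\T R\eta .
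\]
Substitution into (\ref{dissineq}) yields
\begin{equation}\label{vdot}
-\dot V\ge\gamma_1F_1(\eta,\xi)+\eta\T\Delta\eta-(E\eta)\T R\eta+(E\xi)\T D\eta .
\end{equation}

We apply Lemma \ref{finsler} twice. All forms act separately on the $q$ coordinates, so it suffices to examine one coordinate. The right side of (\ref{vdot}) is a form in $(\eta,\xi_\perp)$. The kernel of $F_1$ consists of the pairs $(t\one,0)$, where the other terms sum to $t^2\one\T\Delta\one$. Likewise, $V-G$ is a form in $(y,\xi)$. The kernel of $\xi\T Q\xi$ is given by $\xi=t\one$, where the other terms sum to $\frac12y\T Ry+\frac a2t^2\one\T\Delta\one$. Both forms are therefore positive definite for $\gamma_1\ge\gamma_0$, with $\gamma_0$ independent of $M$ and $q$.

Integrating (\ref{vdot}) now gives $\int_0^\infty(\|\eta\|^2+\|\xi_\perp\|^2)\lesssim V(0)\lesssim\|e(0)\|^2$. Since $y=\eta+a\xi$, Lemma \ref{reduce} proves (i).

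Step 3: A maximizer of (\ref{kappa}) is examined. Let $\kappa>0$ and let $\zeta$ attain it. Then $\gamma_2>m$ and $w$ is not real. Conjugating $\zeta$ if necessary, assume $\im w<0$. Write
\[
\phi_m(\omega)=\sigma-\jj\tau,\qquad \sigma=\frac{\omega^2+m\gamma_2}{\omega^2+\gamma_2^2},\qquad \tau=\frac{(1-\sigma)\omega}{\gamma_2}.
\]
By (\ref{kappa}) and (\ref{circle}), the Hermitian matrix $\sigma S-\jj\tau J+\kappa P$ is positive semidefinite for every $\omega$. Its form at $\zeta$ is $\sigma\re w+\tau\im w+\kappa p$. This vanishes at exactly one point $\omega_0$, because a nonconstant linear function has one minimizer on a circle. At that point $\tau>0$, so $0<\omega_0<\infty$ and $0<\sigma<1$.

At $\omega_0$ the matrix annihilates $\zeta$. Multiplying by $\zeta^*$ and by $\zeta\T$, and using $\zeta\T J\zeta=0$, we get
\begin{equation}\label{two}
\sigma\re w+\tau\im w+\kappa p=0,\qquad \sigma\,\zeta\T S\zeta+\kappa\,\zeta\T P\zeta=0 .
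\end{equation}
For parameters $s$ and $c'$, put $b=\zeta+c'\Lambda(s)\Theta W\zeta$. At $(s,c')=(\jj\omega_0,\kappa)$ we have $\Lambda=1-\jj\gamma_2/\omega_0$, and (\ref{two}) gives
\[
b\T W\zeta=(1-\sigma\Lambda)\,\zeta\T S\zeta,\qquad
b^*W\zeta=w+\kappa\bar\Lambda p=(1-\sigma\bar\Lambda)\,\frac{\re w+\kappa p}{1-\sigma}.
\]
Since $|\zeta\T S\zeta|\le\zeta^*S\zeta=\re w$, it follows that
\begin{equation}\label{strict}
|b\T W\zeta|<|b^*W\zeta| .
\end{equation}
By continuity, (\ref{strict}) holds for all $c'$ near $\kappa$ and all $s$ in a fixed open disc $\mathcal D$ that is centered at $\jj\omega_0$ and lies in the upper half-plane.

Step 4: Equations (\ref{limit}) are solved with a real matrix $X$. Put $n(s)=w/\overline{\Lambda(s)}+c'p$, so that $\Lambda\,b^*W\zeta=|\Lambda|^2n(s)$. At $s=\jj\omega$,
\[
\im\big(n(s)(\bar s+m)\big)=-\omega\,(\sigma\re w+\tau\im w+c'p).
\]
Fix a point $\jj\omega_1\ne\jj\omega_0$ of $\mathcal D$. For $c'\in(c,\kappa)$ close enough to $\kappa$, this expression is positive at $\omega_0$ and negative at $\omega_1$. The left side therefore takes both signs in the connected set $\mathcal D\cap\{\re s>0\}$ and vanishes at some point $s_0$ of it.

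Thus $n(s_0)$ is a real multiple of $s_0+m$. Both $w$ and $1/\bar\Lambda=\bar s_0/(\bar s_0+\gamma_2)$ have arguments in $(-\pi/2,0)$. So $\im n(s_0)<0$, and the multiple is negative. Put $\nu=-\Lambda W\zeta/(s_0+m)$. Then $b^*\nu$ is real and positive, and (\ref{strict}) says that $|b\T\nu|<b^*\nu$.

Let $T_b=[\re b\ \ \im b]$ and $T_\nu=[\re\nu\ \ \im\nu]$. The $2\times2$ matrix $T_\nu\T T_b$ is symmetric because $b^*\nu$ is real. Its eigenvalues are $(b^*\nu\pm|b\T\nu|)/2>0$. Set
\[
X=T_b\,(T_\nu\T T_b)^{-1/2}\in\R^{N\times2},\qquad \alpha=X\T\nu .
\]
Then $XX\T T_\nu=T_b$, so $X\alpha=b$. Hence (\ref{limit}) holds with $k=2$ and $\cC=c'\Theta$, and Lemma \ref{unstable} applies. For large $\gamma_1$, the Lipschitz constants of its costs satisfy
\[
m_i+\ell_i(\gamma_1+\|X_i\|^2)/c'\le\ell_i\gamma_1/c .
\]
These costs belong to $\mathcal F_q(M)$ whenever $\gamma_1\le cM$, which proves (ii).
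\end{proof}

\subsection{The threshold for one or two outputs}

The costs (\ref{costs}) need at least one soft and one stiff direction. The next theorem shows that two dimensions suffice for linear growth, whereas no scalar costs, quadratic or not, can produce it.

\begin{theorem}\label{thm2}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(i)] If $q=1$, $\gamma_2>0$ and
\begin{equation}\label{scalar}
\gamma_1\ge\frac{2m}{\lambda_2}\Big(1+\frac{3\gamma_2}{m}\Big)^5,
\end{equation}
then the outputs under (\ref{ctrl}) converge exponentially to $y^\star$, for every $M$, all costs in $\mathcal F_1(M)$ and all $x(0),\rho(0)$.
\item[(ii)] If the digraph is not detailed balanced, there is a $\beta_0$, depending only on the digraph, such that $\liminf_{M\to\infty}\Gamma_2(M)/M>0$ whenever $\gamma_2>\beta_0m$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

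\begin{corollary}
Under Assumptions \ref{a1}--\ref{a3}, $\sup_M\Gamma_q(M)$ is finite for every $\gamma_2>0$ if and only if $q=1$ or the digraph is detailed balanced.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem \ref{thm2}(i) and from Theorem \ref{thm1} with $\theta=0$. Necessity follows from Theorem \ref{thm2}(ii) for $q=2$ and from Theorem \ref{thm1}(ii) for $q\ge3$.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

Both examples are computed in closed form, with $\ell_i=1$.

\textbf{Example 1.} Consider a directed ring in which agent $i$ receives from agent $i-1$ with weight $a_i$. Put $\varpi=(\sum_i1/a_i)^{-1}$. Then $r_i=\varpi/a_i$, and $W$ is $\varpi$ times the Laplacian of the unweighted ring. Diagonalizing this normal matrix shows that $w/p$ ranges over the convex hull of the points $(1+\jj\cot(\pi k/N))/(2\varpi)$, $1\le k<N$. For $\gamma_2\ge m$,
\[
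\kappa=\frac1{4\gamma_2\varpi}\Big(\frac{\gamma_2-m}{\sin(\pi/N)}-\gamma_2-m\Big).
\]
For six agents with unit weights, $\lambda_2=1/12$ and $\kappa=\frac32(1-3m/\gamma_2)$. As $\gamma_2/m\to\infty$, this tends to the bound $1/(8\lambda_2)$ of Remark \ref{eighth}.

For three agents with weights $(2,2,9)$, the Laplacian has the real eigenvalues $0,5,8$. Nevertheless, $\Gamma_3(M)$ grows linearly when $\gamma_2>(7+4\sqrt3)m$. The undirected triangle with weights $(5/3,5/3,19/6)$ has the same eigenvalues, and its threshold is bounded for every $\gamma_2$. So the spectrum does not determine even the order of growth.

\textbf{Example 2.} Take the four-agent digraph of \cite[Example 1]{source} with unit weights. It is the union of the cycles $1\to2\to3\to1$ and $4\to2\to3\to4$, and $r=(1,1,2,1)\T/5$. The matrix $5W$ is the sum of the Laplacians of these two triangles. Each has angle $\pi/6$, and both attain it at a common vector with $\zeta_1=\zeta_4$. Hence $\theta=\pi/6$.

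The strong convexity constants in that example sum to $m=4$. With these constants and $q\ge3$, the threshold is bounded in $M$ for $\gamma_2<28+16\sqrt3\approx55.7$, and grows linearly for $\gamma_2>28+16\sqrt3$. With scalar outputs it is bounded for every $\gamma_2$.

\section{Conclusion}\label{sec:con}

For fixed integral gain and strong convexity constants, we have found the limit of $\Gamma_q(M)/M$ for the controller of \cite{source}, on every strongly connected digraph and for all $q\ge3$. We have also shown that the threshold is bounded in $M$ for every integral gain exactly when the outputs are scalar or the digraph is detailed balanced. The lower bounds concern this controller only. They do not cover coupling gains below $\gamma_0$ or integral gains that vary with $M$. Two questions remain open: the exact slope for $q=2$, and whether the threshold, which is $o(M)$, stays bounded for $q\ge2$ at $\gamma_2=m\cot^2(\theta/2)$.

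\appendix[Proof of Theorem \ref{thm2}]

\emph{Part (i).} Consider a solution of (\ref{nom}) with $q=1$. Put $\beta=\gamma_2/m$ and $\osc y=\max_iy_i-\min_iy_i$, and let $\|\cdot\|_T$ be the norm of $L^2[0,T]$. Every $y\in\R^N$ satisfies $y\T Sy\ge\frac{\lambda_2}2(\osc y)^2$.

Step 1: The disagreement is bounded by the output. Apply Lemma \ref{diss} with $a=\gamma_2$ and $D=0$. Then $\psi=y$ and $\Delta=-\gamma_2R$. Since $\xi(0)=0$,
\[
\int_0^Ty\T R(y-\eta)\,dt=\gamma_2\int_0^T(\dot\xi+\gamma_2\xi)\T R\xi\,dt\ge0 .
\]
Integrating (\ref{dissineq}) and using $y\T Ry\le|y|_\infty^2$ gives
\begin{equation}\label{s1}
\tfrac12\gamma_1\lambda_2\|\osc y\|_T^2\le\gamma_2\big\||y|_\infty\big\|_T^2+O(\|e(0)\|^2).
\end{equation}

Step 2: The velocity is bounded by the disagreement, with a gain independent of $M$. The function $t\mapsto h_i(y_i(t))$ is locally Lipschitz. Its difference quotients show that, almost everywhere, its derivative is $k_i(t)\dot y_i$ with $k_i(t)\ge m_i$. Put $\varphi=y+\dot y/\gamma_2$. Differentiating (\ref{nom}) gives, almost everywhere,
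\[
R\dot\varphi=R\dot y-\diag(k_i)(\varphi-y)-\gamma_1W\varphi .
\]
Let $\pi_i$ be the projection of $\varphi_i$ onto the interval $[\min_ly_l,\max_ly_l]$. Put $d=\varphi-\pi$ and $U=\frac12d\T Rd$. Since $y_i$ lies in that interval,
\begin{equation}\label{proj}
d_i(\varphi_i-y_i)\ge d_i^2,\qquad |\dot y_i/\gamma_2-d_i|\le\osc y .
\end{equation}
If $d_i>0$, then $\pi_i$ is a largest entry of $\pi$, and if $d_i<0$, it is a smallest entry. Hence $d_i(W\pi)_i\ge0$ for all $i$, and $d\T W\varphi\ge d\T Sd$.

Let $l(i)$ be an index that maximizes $y_l$ if $d_i>0$ and minimizes it otherwise. The function $U$ is locally Lipschitz, and almost everywhere
\begin{align*}
\dot U&=\textstyle\sum_ir_id_i(\dot\varphi_i-\dot y_{l(i)})\\
&=\textstyle-\sum_ik_id_i(\varphi_i-y_i)-\gamma_1d\T W\varphi+\sum_ir_id_i(\dot y_i-\dot y_{l(i)})\\
&\le-m\min_id_i^2-\tfrac12\gamma_1\lambda_2(\osc d)^2+m\beta|d|_\infty(\osc d+2\osc y).
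\end{align*}
Condition (\ref{scalar}) gives $\frac12\gamma_1\lambda_2\ge m(1+\beta^2)$. We also have
\begin{gather*}
\min_id_i^2+(\osc d)^2\ge\tfrac12|d|_\infty^2,\qquad
\beta|d|_\infty\osc d\le\tfrac14|d|_\infty^2+\beta^2(\osc d)^2,\\
2\beta|d|_\infty\osc y\le\tfrac18|d|_\infty^2+8\beta^2(\osc y)^2 .
\end{gather*}
Therefore $\dot U\le-\frac m8|d|_\infty^2+8m\beta^2(\osc y)^2$. Since $U(0)\lesssim\|e(0)\|^2$,
\begin{equation}\label{s2}
\big\||d|_\infty\big\|_T\le8\beta\|\osc y\|_T+O(\|e(0)\|).
\end{equation}

Step 3: The output is bounded by the velocity. If all $y_i$ have the same sign, then (\ref{nom}) and (\ref{proj}) give
\[
m\min_i|y_i|\le\big|\textstyle\sum_ih_i(y_i)\big|=|r\T\dot y|\le\gamma_2(|d|_\infty+\osc y).
\]
Otherwise $|y|_\infty\le\osc y$. In both cases $|y|_\infty\le(1+\beta)\osc y+\beta|d|_\infty$. Combining this with (\ref{s1}) and (\ref{s2}), we obtain
\[
\sqrt{\frac{\gamma_1\lambda_2}{2\gamma_2}}\;\|\osc y\|_T\le(1+\beta+8\beta^2)\|\osc y\|_T+O(\|e(0)\|).
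\]
By (\ref{scalar}), the coefficient on the left exceeds $(1+3\beta)^2\ge1+\beta+8\beta^2$. Thus $\|\osc y\|_T\lesssim\|e(0)\|$ uniformly in $T$, and Lemma \ref{reduce} applies.

\emph{Part (ii).} Since $W\ne W\T$, the $i$th row and the $i$th column of $W$ differ for some $i$. They have the same positive $i$th entry, so they are linearly independent. Choose $\nu\in\R^N$ with $(W\T\nu)_i(W\nu)_i<0$. This vector is not constant, so it can be scaled to have $\nu\T W\nu=1$. Let $\cC_0$ be diagonal, with $i$th entry one and all other entries positive and small enough that $\vartheta:=\nu\T W\cC_0W\nu<0$. The function
\[
\mathcal E(\hat s,\delta,\varepsilon)=\hat s+\varepsilon+\lambda\,\nu\T W(I+\delta\lambda\cC_0W)^{-1}\nu,\qquad \lambda=\varepsilon+1/\hat s,
\]
is analytic near $(\jj,0,0)$, and $\mathcal E(\hat s,\delta,0)=\hat s+1/\hat s-\delta\vartheta/\hat s^2+O(\delta^2)$. By the implicit function theorem, it has a zero
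\[
\hat s=\jj-\vartheta\delta/2+O(\delta^2+|\varepsilon|).
\]
Fix a small $\delta>0$. Then $\re\hat s>0$ for $0<\varepsilon<\varepsilon_0$, where $\varepsilon_0$ depends only on the digraph.

Put $\beta_0=\varepsilon_0^{-2}$. For $\gamma_2>\beta_0m$, set
\[
\varepsilon=\sqrt{m/\gamma_2},\qquad s_0=m\hat s/\varepsilon,\qquad \cC=\varepsilon\delta\cC_0,\qquad X=\sqrt m\,\nu .
\]
Then $\Lambda(s_0)=\lambda/\varepsilon$. With $\alpha=1$ and $\zeta=(I+\Lambda\cC W)^{-1}X$, the first equation in (\ref{limit}) holds, and the second reads $(m/\varepsilon)\mathcal E=0$. Lemma \ref{unstable} therefore applies with $k=1$. Fix $0<c<\min_ic_i\ell_i$. For large $M$ and $\gamma_1=cM$, its costs lie in $\mathcal F_2(M)$. Hence $\Gamma_2(M)\ge cM$ for all large $M$. \qed

\end{document}
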